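# A NEARLY QUADRATIC BOUND ON THE EXPECTED NUMBER OF STEPPING COSTS IN SIMPLE NETWORKS WITH UNIFORM RANDOM COSTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the constrained shortest path problem, a stepping cost is a cost bound at which the optimal length drops. The number of stepping costs is the size of the Pareto front, and it governs the effort of the exact algorithms.

In this work the network and its lengths are fixed arbitrarily, without negative loops, and the costs are then drawn independently and uniformly from (0,1). For n nodes and m branches, the best earlier bound on the expected number of stepping costs between two nodes is O(mn), which is cubic for dense networks.

It is proved that the expectation is O(n² log¹⁴ n) for every network without parallel branches, directed or undirected. The exponent 2 cannot be lowered. If parallel branches are allowed, order n³ is attained with O(n²) branches.

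For acyclic networks without parallel branches, the bound O(φn² log n) is obtained for all independent costs in (0,1) with densities at most φ.

# CHAPTER I. INTRODUCTION AND PRELIMINARY CONCEPTS

## 1.1 Introduction

The thesis [1] solves the constrained shortest path problem by moving from one stepping cost to the next. It counts the stepping costs of random complete networks with 14 to 21 nodes, and it observes that the count depends on both the topology and the weights.

This raises the question of how much the topology can contribute when the costs are random. A chain of triangles, with about 3n/2 branches, already gives order n² stepping costs. A dense network has order n times as many branches, and any of them might cause a step. It is shown here that, for uniform costs and no parallel branches, these extra branches gain at most a polylogarithmic factor.

## 1.2 Fundamental Definitions

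A network has n nodes and m branches, each directed or undirected. An *arc* is a branch together with an allowed direction of travel. The network is *simple* if no arc joins a node to itself and there is at most one arc (u,v) for each ordered pair. Arc (u,v) has a real length $d_{uv}$, and branch e has a cost $h_e\in(0,1)$.

A *walk* follows arcs, and a *path* is a walk with distinct nodes. The length and cost of a walk P are $|P|$ and $C(P)$. Throughout, no closed walk has negative length. The part of a path P from a to b is the *section* $P[a,b]$.

The size of a finite set X is $\#X$, and the length of an interval J is $|J|$. A number is *dyadic* if it is an integer power of 2.

Fix the origin 1 and a destination $z\ne1$.

**DEFINITION 1.1.** A number c is a *stepping cost* if there is a 1→z path of cost c such that every cheaper 1→z path is strictly longer.

Let $N(J)$ be the number of stepping costs in an interval J. Their total number is $N=N([0,n])$.

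## 1.3 The Problem Statement

The network and its lengths are chosen first. The costs are then drawn independently and uniformly from (0,1). The problem is to find how large $E\,N$ can be as a function of n.

## 1.4 A Historical Review

Hansen [2] showed that N can be exponential when the costs are also chosen freely. Beier and Vöcking [3] proved a polynomial bound on the expected number of Pareto optima when one criterion is random. They also gave knapsack instances with a quadratic expected number.

Beier, Röglin and Vöcking [4] obtained the bound $O(\varphi m^2)$ for m binary variables whose random coefficients have densities at most φ; see also [5,6]. Since a path costs less than n, their argument gives $O(\varphi mn)$ for paths. Ensor and Lillo [7] carried this out for the related model of two-coloured graphs, and suggested that their cubic bound could be reduced. These arguments treat the paths as an arbitrary family of sets. No better bound for paths with arbitrary lengths is known to us.

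Frieze and Tkocz [8] found the asymptotic optimal length for the complete graph when both weights are random.

Several earlier ideas are used below. Lemma 2.1 is a form of the winner and loser argument of [4], and the first construction in Section 2.4 adapts the knapsack instances of [3]. Lemma 3.3 extends the classical observation that distant nodes of an unweighted shortest path have disjoint neighbourhoods. Lemma 3.2 uses the two-round exposure familiar from random graphs. Sampling at a random dyadic rate to isolate one element, as in Lemma 4.1, goes back to Valiant and Vazirani [9].

## 1.5 Contribution of the Research

**Theorem 1.1** For every simple network with independent uniform costs, and every interval J,

$$E\,N(J)=O(|J|\,n\log^{14}n).$$

In particular $E\,N=O(n^2\log^{14}n)$. The implied constant is absolute.

Theorem 2.2 gives simple networks with $E\,N=\Omega(n^2)$. The answer to the problem of Section 1.3 for simple networks is therefore $n^2$, up to logarithmic factors. The same theorem gives networks with parallel branches for which $m=O(n^2)$ and $E\,N=\Omega(n^3)$. Hence Theorem 1.1 cannot follow from an argument that uses only m and the number of branches on a path.

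The proof has two parts. Chapter III shows that an optimal path has cheap detours in only a few places. Chapter IV shows that each such place produces steps at a limited rate.

# CHAPTER II. THE STEPS OF THE OPTIMAL PATH

## 2.1 Introduction

In this chapter the costs are independent, and $h_e$ has a density $f_e$ on (0,1). Distinct 1→z paths then have distinct costs almost surely.

For upper bounds we may assume that all arc lengths are positive and that distinct 1→z paths have distinct lengths. Indeed, node potentials make the lengths nonnegative without changing the order of paths with common ends. A small perturbation then removes ties while keeping all strict inequalities, so no stepping cost is lost.

Let $W(c)$ be the shortest 1→z path of cost at most c, if there is one. Such paths are called *efficient*. Each stepping cost c other than the first defines a *step* $(W,L)$, where $L=W(c)$ and W is optimal just below c. The branches of L not in W *enter* at c, and those of W not in L *leave*. At the first stepping cost, all branches of $W(c)$ enter.

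**DEFINITION 2.1.** A *route* over a section $I=W[a,b]$ of a path W is an a→b walk of length at most $|I|$. A *detour* of W is a route, with $a\neq b$, that is a path and shares no branch with W.

**Assertion 2.1** If W is efficient, every route over a section I costs at least $C(I)$.

*Proof.* Otherwise substitution of the route, followed by removal of loops, gives a 1→z path that is cheaper than W and no longer. ∎

**Assertion 2.2** In every step $(W,L)$, the path L contains a detour of W.

*Proof.* Cut L at the nodes it shares with W, and put $p(v)=|W[1,v]|$. Summed over the pieces a→b, the differences $p(b)-p(a)$ give $|W|>|L|$. Some piece therefore has length less than $p(b)-p(a)$. For this piece, a precedes b on W. It is not a single branch of W, and its interior nodes lie off W, so it is a detour. ∎

## 2.2 The Entering Branches

Let $W_e(c)$ be the shortest 1→z path of cost at most c that avoids the branch e. Its length is taken to be infinite if there is no such path. Define

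$$\tau_e(c)=c-\min\{C(P)-h_e:\ e\in P,\ |P|<|W_e(c)|\},\tag{2-2-1}$$

where P ranges over 1→z paths and $\min\emptyset=\infty$. Neither $W_e(c)$ nor $\tau_e(c)$ depends on $h_e$. If $h_e\le\tau_e(c)$, then $e\in W(c)$. Otherwise $W(c)=W_e(c)$.

**Lemma 2.1** Let $\chi(c)\ge0$ depend on c and on the costs other than $h_e$. Then

$$E\sum_{c\in J:\ e\text{ enters at }c}\chi(c)\ \le\ \int_J E\big[\chi(c)f_e(\tau_e(c))\big]\,dc.\tag{2-2-2}$$

*Proof.* If e enters at c, then $W_e(c)$ is the previous optimal path, if any, and $W(c)$ is the cheapest of all shorter paths. Hence $\tau_e(c)=h_e$.

Fix the other costs. The c-axis divides into finitely many intervals, on each of which $\tau_e(c)$ is either $-\infty$ or c minus a constant. On each interval the equation $\tau_e(c)=h_e$ has at most one root. A change of variable from $h_e$ to c gives (2-2-2). ∎

**Lemma 2.2** Let the network be simple, and let all densities be at most φ. Fix numbers $t_e$, call e *low* if $h_e\le t_e$, and suppose that $p_e=\Pr(e\text{ is low})>0$.

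(i) The expected number of $c\in J$ at which e enters and is not low is at most $(\varphi/p_e)\int_J\Pr(e\in W(c))\,dc$.

(ii) Suppose that the $p_e$ at each node sum to at most 1/2. Call e *closed* if its ends are joined, ignoring directions, by other low branches. The expected number of $c\in J$ at which a closed branch enters is at most $\varphi n|J|$.

*Proof.* For (i), apply Lemma 2.1 with the indicator of $\tau_e(c)>t_e$, and use

$$\Pr(e\in W(c))\ge p_e\Pr(\tau_e(c)>t_e).$$

For (ii), the expected number of low undirected paths with j branches from a given node is at most $2^{-j}$. Thus the expected number of ordered pairs of distinct nodes joined by low branches is at most n. In a simple network each branch can be assigned its own ordered pair of ends, so $\sum_e\Pr(e\text{ is closed})\le n$. Now apply Lemma 2.1 with the indicator that e is closed. ∎

## 2.3 Acyclic Networks

**Theorem 2.1** Let a simple acyclic directed network have independent costs in (0,1) with densities at most φ. Then

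$$E\,N\le1+(8H_n+1)\varphi n^2,\qquad H_n=1+\tfrac12+\dots+\tfrac1n.$$

*Proof.* Number the nodes in topological order. For $e=(i,j)$, choose $t_e$ so that $1/p_e=4H_n(j-i)$. The $p_e$ at a node sum to at most 1/2, and the $1/p_e$ along a path sum to at most $4H_nn$.

By Lemma 2.2(i), branches that are not low enter at most $4H_n\varphi n^2$ times in expectation. They leave no more often than they enter.

In any remaining step $(W,L)$, take a detour contained in L, running from a to b. By acyclicity all branches of $W[a,b]$ leave. Thus both the detour and $W[a,b]$ consist of low branches, and a closed branch enters. Lemma 2.2(ii) bounds the expected number of these steps by $\varphi n^2$. ∎

## 2.4 Networks With Many Stepping Costs

**Theorem 2.2** Let the costs be independent and uniform, and let $k\ge1$.

(i) Some simple acyclic network with $2k+1$ nodes has $E\,N\ge k(k-1)/16$.

(ii) Some acyclic network with parallel branches, having $3k+1$ nodes and $2k^2+4k$ branches, has $E\,N\ge k^3/2880$.

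*Proof.* Both networks consist of stages in series. Stage i offers long options of length $2^{-i}$ and short options of length 0. Let w be the cost of its cheapest short option minus that of its cheapest long option.

Call the intervals between consecutive stepping costs *gaps*. Distinct path lengths before stage i differ by more than $2^{-i}$. Adding stage i therefore has the following effect, apart from a translation. If $w<0$, nothing changes. If $w>0$, every gap of length $g>w$ is cut into gaps of lengths w and $g-w$, and a new last gap of length w appears.

(i) Use k stages. The long option is one branch, and the short option is a path of two branches. Then $Ew=1/2$, and the density of w is at least 1/2 on [0,1]. Every gap has length $g\le2$, so it is cut with probability at least $g/4$. After j stages the expected total length of the gaps is at least $j/2$. Hence $E\,N\ge\sum_{j<k}j/8$.

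(ii) Each of the first 2k stages has one long and one short branch, so w has density $1-|w|$ on (−1,1). Put

$$\Phi=\sum_{\text{gaps}}\min(kg,1).$$

This quantity never decreases. Let $\Phi^*$ be its expectation after 2k stages.

After k stages, the expected total length of the gaps is $k/6$. Gaps shorter than $4/k$ have total length at most $4\Phi/k$. Any other gap is cut at a point of $[g/4,g/2]$ with probability at least $g/8$, and such a cut raises Φ by 1. Summing over the next k stages gives

$$\Phi^*\ge \frac k8\Big(\frac k6-\frac{4\Phi^*}{k}\Big),$$

so $\Phi^*\ge k^2/72$.

Each of the last k stages has k long and k short branches. The cheapest long branch costs at most $1/(4k)$ with probability at least 1/5. The cost of the cheapest short branch has density at least $k/2$ on $[0,1/(2k)]$. A gap is therefore cut with probability at least $\min(kg,1)/40$, and $E\,N\ge k\Phi^*/40$. ∎

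# CHAPTER III. THE DETOURS OF AN EFFICIENT PATH

## 3.1 Introduction

From now on the network is simple and the costs are uniform. Lemma 2.1 gives $E\,N(J)\le n^2|J|$, so n may be assumed large. Let Λ be the dyadic number in $[40\log_2n,\,80\log_2n)$.

The *position* of a node v on a 1→z path W is $C(W[1,v])$. For a set X of nodes of W, let $\mathrm{cov}_x(X)$ be the least number of closed intervals of length x that cover their positions.

**Theorem 3.1** Fix c, a dyadic $x\ge1/(8n)$, and a real $k\ge1$. Let X be the set of initial nodes of detours of $W(c)$ that cost at most x and have at least k branches. (X is empty if $W(c)$ does not exist.) Then

$$E\,\mathrm{cov}_x(X)=O(\Lambda^7nx/k).\tag{3-1-1}$$

A general network has no topological order. Its place is taken by two facts. Cheap detours require many nodes to choose from, and distant parts of an efficient path can share few of these nodes.

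## 3.2 Two Properties of Random Costs

**Lemma 3.1** With probability $1-O(n^{-20})$, the following holds for all nodes u, dyadic $x\ge1/(8n)$, and reals λ and $\kappa\ge0$. Suppose that at least $\Lambda/x$ arcs (u,y) can each be continued by a y→z walk of cost at most κ, with total length at most λ. Then some u→z walk has length at most λ and cost at most $\kappa+2x$.

*Proof.* For $x\ge1$ any one of the arcs will do, so let $x<1$. Since walks can be reduced to paths, we may assume $\kappa\le n$. Round κ up to a multiple κ′ of x. There are $O(n^3\log n)$ triples $(u,x,\kappa')$.

For each triple, give the arc (u,y) a key. The key is $d_{uy}$ plus the least length of a y→z path that avoids u and costs at most κ′. Order the arcs by key, breaking ties by node number. This order is independent of the costs of the branches at u. If there are at least $\Lambda/x$ arcs, then one of the first $\Lambda/x$ costs at most x, except with probability $\exp(-\Lambda)$. Assume this for all triples.

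If one of the given y→z walks visits u, its final part is the required walk. Otherwise the first $\Lambda/x$ keys are at most λ, and the cheap arc among them gives the required walk. ∎

**Lemma 3.2** With probability $1-O(n^{-20})$, the following holds for all dyadic $\beta\ge n^{-2}$. Let P be a path ending at b, with Λ branches, each of cost at most β. Then P has a node $u\ne b$ with at least $1/(8\beta)$ arcs (u,y) that can each be continued by a y→b walk of cost at most $8\Lambda^2\beta$, with total length at most $|P[u,b]|$.

*Proof.* For $\beta\ge1/8$ the last arc of P suffices. Fix a smaller β, put $p=\min(1,8\Lambda\beta)$, and let Γ be the set of branches of cost at most p.

For $u\ne b$, give the arc (u,y) a key. The key is $d_{uy}$ plus the least length of a y→b path in Γ that avoids u and has at most Λ branches. Order the arcs by key, breaking ties by node number. Call the first $1/(8\beta)$ arcs out of u, or all of them if there are fewer, *leading for b*.

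This choice is independent of the costs of the branches at u. If $p<1$, the number of leading arcs out of u that lie in Γ is therefore binomial with mean at most Λ. By the Chernoff bound, it is at most $4\Lambda=p/(2\beta)$, except with probability $2^{-\Lambda}$. If $p=1$, the bound $p/(2\beta)$ is automatic.

Condition on a set Γ for which this bound holds for all u and b. The leading arcs are now fixed. There are at most $n^2(p/(2\beta))^\Lambda$ paths of Λ branches whose arcs all lie in Γ and are leading for the last node of the path. Each has all its costs at most β with probability $(\beta/p)^\Lambda$. Except with probability $n^22^{-\Lambda}$, none of them does.

Thus P has an arc $(u,y_0)$ that is not leading for b. Its key is at most $|P[u,b]|$. The same is then true of the $1/(8\beta)$ leading arcs out of u, and their continuations cost at most $\Lambda p\le8\Lambda^2\beta$. A union bound over the $O(\log n)$ values of β completes the proof. ∎

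The costs will be called *regular* if the conclusions of both lemmas hold.

## 3.3 The Fans

**DEFINITION 3.1.** A *fan of radius x* over a section $I=W[a,b]$ consists of a walk A from a to some node u, a set T of nodes, and, for each $y\in T$, an arc (u,y) and a y→b walk $B_y$, such that

$$C(A)\le x,\qquad C(B_y)\le x,\qquad |A|+d_{uy}+|B_y|\le|I|.\tag{3-3-1}$$

Its *size* is $\#T$. No condition is placed on the costs of the arcs (u,y).

**Lemma 3.3** Let the costs be regular and W efficient. Let $x\ge1/(8n)$ be dyadic, and let $r\ge2\Lambda/x$. Suppose that every node of X begins a section of cost at most x that has a fan of radius x and size at least r. Then $\mathrm{cov}_x(X)\le16n/r$.

*Proof.* Choose a maximal set $a_1,\dots,a_q$ in X, listed in order along W, with positions more than 4x apart. Then $\mathrm{cov}_x(X)\le8q$. The corresponding sections $I_i=W[a_i,b_i]$ are disjoint. Denote the data of their fans by $A_i,u_i,T_i$.

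Fix $i<q$, and let $y\in T_i\cap T_j$ for some $j>i$. Continue the arc $(u_i,y)$ by the walk from y to $b_j$ in the jth fan, and then by $W[b_j,z]$. The continuation costs at most

$$\kappa=x+C(W[b_{i+1},z]).$$

By (3-3-1), the total length is at most

$$(|I_i|-|A_i|)+|I_j|+|W[b_j,z]|\ \le\ |W[a_i,z]|-|A_i|.$$

Suppose that there were at least $\Lambda/x$ such nodes y. Then $A_i$, followed by the walk of Lemma 3.1, would be a route over $W[a_i,z]$ of cost at most

$$4x+C(W[b_{i+1},z])<C(W[a_i,z]).$$

This contradicts Assertion 2.1. Every $T_i$ therefore has at least $r/2$ nodes that lie in no later $T_j$, and $q\le2n/r$. ∎

Put $k_0=8\Lambda^3$. Call a node of W *x-crowded* if at least $k_0$ later nodes lie within cost x of it along W. An interval of length x contains the positions of at most $k_0$ nodes that are not x-crowded.

**Lemma 3.4** Let the costs be regular, W efficient, and $x\ge1/(8n)$ dyadic.

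(i) Let $k\ge k_0$ be dyadic. Let X consist of the initial nodes of routes over sections of W that are paths, cost at most x, and have at least k branches. Then $\mathrm{cov}_x(X)\le256\Lambda nx/k$.

(ii) The number of x-crowded nodes of W is $O(\Lambda^2nx)$.

*Proof.* (i) We may assume $k<n$. Let Q be such a route. Its section costs at most x, by Assertion 2.1. Divide the first k branches of Q into consecutive groups of Λ. One group costs at most $\beta=\Lambda x/k$, and $\beta\ge n^{-2}$.

Apply Lemma 3.2 to this group. The continuations it provides cost at most $8\Lambda^2\beta\le x$. Extend them along the rest of Q, and take for A the part of Q before u. Since the network is simple, distinct arcs out of u have distinct heads. We obtain a fan of radius 2x and size at least $k/(8\Lambda x)\ge\Lambda/x$. Lemma 3.3 gives $\mathrm{cov}_{2x}(X)\le128\Lambda nx/k$, which proves (i).

(ii) For dyadic $k\ge k_0$, consider the nodes followed within cost x by at least k and fewer than 2k nodes. An interval of length x contains at most 2k of them. A section is a route over itself, so (i) bounds their number by $512\Lambda nx$. Sum over the at most Λ values of k. ∎

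## 3.4 Proof of Theorem 3.1

We may assume $k<n$. The contribution of irregular costs to every expectation below is then negligible. For $k\ge k_0$, round k down to a dyadic number and use Lemma 3.4(i). For $k<k_0$ it suffices to prove the bound $O(\Lambda^4nx)$ with $k=1$.

Write $W=W(c)$. For a node a of W, let $I_a$ be the maximal section that begins at a and costs at most x. Let $T_a$ be the set of nodes y with the following two properties:

- The arc (a,y) exists, and its branch is not in W.
- Some path B from y to a node b of $I_a$ avoids a, costs at most x, and satisfies $d_{ay}+|B|\le|W[a,b]|$.

If $a\in X$, then an arc from a into $T_a$ costs at most x, namely the first arc of its detour. Extending the paths B along $I_a$ shows that $T_a$ gives a fan of radius 2x over $I_a$.

Call a *large* if $\#T_a\ge\Lambda/x$, and *small* otherwise. For regular costs, Lemma 3.3 covers the large nodes by $O(nx)$ intervals of length x.

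Next take a dyadic r with $1\le r<\Lambda/x$, and put $x'=2\Lambda/r>2x$. Lemma 3.3 covers the nodes with $r\le\#T_a<2r$ by at most $16n/r$ intervals of length x′. Counting the x′-crowded nodes separately, the number of these nodes is at most

$$16k_0n/r+O(\Lambda^2nx')=O(\Lambda^3n/r).$$

Summing over dyadic $r\le n$ gives, for regular costs,

$$\sum_{a\text{ small}}\#T_a=O(\Lambda^4n).\tag{3-4-1}$$

Finally, fix an arc (a,y) with branch e. Consider the event that a is a small node of $W(c)$ and $y\in T_a$. On this event $e\notin W(c)$. It is therefore the intersection of $\{h_e>\tau_e(c)\}$ with the corresponding event for $W_e(c)$. The latter does not depend on $h_e$, because all the paths B avoid a.

Conditional on the event, the probability that $h_e\le x$ is consequently at most x. Summing over the arcs and using (3-4-1), the expected number of small nodes in X is $O(\Lambda^4nx)$. ∎

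# CHAPTER IV. THE NUMBER OF STEPPING COSTS

## 4.1 Introduction

It remains to limit the rate at which one part of the optimal path produces steps. The branches that serve such a part depend on the costs. They will be identified from approximate costs, which leave enough randomness for Lemma 2.1.

## 4.2 The Blurred Costs

Let the $\xi_e$ be independent of each other and of the costs, with density $(\Lambda/2)\exp(-\Lambda|\xi|)$. The *blurred cost* of e is $\hat h_e=h_e\exp(\xi_e)$, and $\hat C(P)$ is the sum of the blurred costs along P.

Let $\mathcal G$ be the event that $h_e/2\le\hat h_e\le2h_e$ for all e. It is independent of the true costs, and it fails with probability at most $n^22^{-\Lambda}$.

Given the blurred costs, the true costs are independent. The conditional density $f_e(h)$ is proportional to $\exp(-\Lambda|\ln(\hat h_e/h)|)$ on (0,1). Let $F_e$ be its distribution function.

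If $0<h\le1/2$ and $|h'-h|\le h/\Lambda$, then $f_e(h')\ge\exp(-2)f_e(h)$. Both $F_e(h)$ and $1-F_e(h)$ are therefore at least $\exp(-2)f_e(h)h/\Lambda$. Hence

$$f_e(h)\le\frac{15\Lambda}{h}\,F_e(h)\big(1-F_e(h)\big),\qquad 0<h\le\tfrac12.\tag{4-2-1}$$

In the next lemma, all probabilities and expectations are conditional on the blurred costs.

**Lemma 4.1** Fix a set Z of branches, a set $\mathcal W$ of 1→z paths, and numbers $\theta>0$ and $D\ge1$. For a step $(W,L)$, let Y be the set of entering branches in Z. Count the steps in J for which

- $W\in\mathcal W$;
- Y is nonempty, and all its costs lie in $[\theta/4,1/2]$;
- $\#(W\cap Z)\le D\,\#Y$.

The expected count is at most

$$O\!\left(\frac{D\Lambda^2}{\theta}\right)\int_J\big(\Lambda\Pr(W(c)\in\mathcal W)+n^2\exp(-\Lambda)\big)\,dc.\tag{4-2-2}$$

*Proof.* First fix $S\subseteq Z$. Say that S *isolates* a counted step if $W\cap S=\emptyset$ and $L\cap S$ is a single branch.

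Let $V(c)$ be the shortest 1→z path of cost at most c that avoids S. For $e\in S$ put

$$\sigma_e(c)=c-\min\{C(P)-h_e:\ P\cap S=\{e\},\ |P|<|V(c)|\},$$

with the conventions of (2-2-1). Both $V(c)$ and $\sigma_e(c)$ depend only on the costs outside S.

Let $\chi_e(c)$ be the indicator of the conditions

$$W_e(c)=V(c)\in\mathcal W,\qquad \tau_e(c)=\sigma_e(c)\in[\theta/4,1/2].$$

It does not depend on $h_e$. At an isolated step with $L\cap S=\{e\}$, we have $W_e(c)=V(c)=W$ and $\tau_e(c)=\sigma_e(c)=h_e$, so $\chi_e(c)=1$.

Given the other costs, $1-F_e(\tau_e)$ is the probability that $h_e>\tau_e$, in which case $W(c)=W_e(c)$. Thus (4-2-1) gives

$$E[\chi_ef_e(\tau_e)]\le\frac{60\Lambda}{\theta}\,E\big[F_e(\sigma_e)\,\mathbf 1\{W(c)=V(c)\in\mathcal W\}\big].$$

Put $M=\sum_{e\in S}F_e(\sigma_e(c))$, so that $M\le n^2$. The equality $W(c)=V(c)$ requires $h_e>\sigma_e(c)$ for every $e\in S$. Given the costs outside S, its probability is at most $\exp(-M)$. Separating the cases $M\le\Lambda$ and $M>\Lambda$,

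$$E\big[M\,\mathbf 1\{W(c)=V(c)\in\mathcal W\}\big]\le\Lambda\Pr(W(c)\in\mathcal W)+n^2\exp(-\Lambda).$$

By Lemma 2.1, the expected number of steps isolated by S is at most $60\Lambda/\theta$ times the integral in (4-2-2).

Now choose S at random, independently of the costs. Take ν uniformly among the dyadic numbers in $[2,8n]$, and include each branch of Z independently with probability $1/\nu$.

For a counted step, let $s=\#(Z\cap(W\cup L))$. Then $1\le s<2n$ and $s\le2D\,\#Y$. With probability at least $1/\Lambda$ we have $2s\le\nu<4s$. The step is then isolated with probability at least

$$\frac{\#Y}{\nu}\Big(1-\frac1\nu\Big)^{s}\ge\frac{\#Y}{8s}\ge\frac1{16D}.$$

Averaging over S proves (4-2-2). ∎

## 4.3 Proof of Theorem 1.1

*Stepping costs that are set aside.* Each of the following classes has expected size $O(n|J|)$ in J.

1. The first stepping cost. One of the fewer than n branches leading out of node 1 enters there, so Lemma 2.1 applies.
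2. Steps at which a branch of cost above 1/2 enters. Use Lemma 2.2(i) with $t_e=1/2$, and note that $W(c)$ has fewer than n branches.
3. Steps $(W,L)$ in which L contains a detour of cost at most $1/(4n)$. By Assertion 2.1, its section costs no more. A closed branch therefore enters, for $t_e=1/(4n)$, and Lemma 2.2(ii) applies.
4. All steps when $\mathcal G$ fails. By independence, their expected number is at most $n^2|J|\cdot n^22^{-\Lambda}$.

*Types of steps.* In a remaining step $(W,L)$, choose a detour Q contained in L. Let x be the dyadic number with $x/2<\hat C(Q)\le x$. Then $1/(8n)<x<4n$.

Branches of Q with $\hat h_e\le x/(4n)$ contribute at most $x/4$ to $\hat C(Q)$. The others fall into at most $\Lambda/4$ classes $\theta/2<\hat h_e\le\theta$, with θ dyadic. One class contributes more than $x/\Lambda$, so it contains at least

$$k=\max\{1,\ x/(\Lambda\theta)\}$$

branches of Q. Call $(x,\theta)$ the *type* of the step. There are $O(\Lambda^2)$ types, and always $\theta>1/(32n^2)$. Fix one type.

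*Blocks and their branch sets.* For any 1→z path W, the blurred position of a node v is $\hat C(W[1,v])$. For an integer $j\ge0$, the *block* $I_j$ is the section formed by the nodes with blurred position in $[jx,(j+5)x)$. The block is *marked* if W has a detour that

- has blurred cost at most x and at least k branches, and
- starts at a blurred position in $[jx,(j+1)x)$ and ends in $I_j$.

Let $Z(I)$ be the set of branches with $\theta/2<\hat h_e\le\theta$ that lie on some route over I of blurred cost at most 6x. For fixed ends of I, these sets increase with $|I|$. Hence at most $2n^4$ different sets occur, over all paths and blocks.

For each such set Z, let $\mathcal W_Z$ consist of the 1→z paths that have a marked block I with $Z(I)=Z$. All these objects are determined by the blurred costs.

*Every remaining step of this type is counted by Lemma 4.1.* Let Q run from a to b. Since $C(W[a,b])\le C(Q)\le2x$, we have $\hat C(W[a,b])\le4x$. Thus Q marks a block $I=W[a_0,b_0]$. Substituting Q into I gives a route of blurred cost at most 6x. Hence $Z=Z(I)$ contains at least k entering branches. Every entering branch in Z has its true cost in $[\theta/4,1/2]$.

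Next let v be an end of a branch of $W\cap Z$. It lies on a route over I of true cost at most 12x. There are three cases.

- If v follows $b_0$ on W, the part of that route up to v is a route over $W[a_0,v]$. Assertion 2.1 gives $C(W[a_0,v])\le12x$.
- If v precedes $a_0$, the part after v gives $C(W[v,b_0])\le12x$ in the same way.
- If v lies in I, then $C(W[a_0,v])\le10x$.

Thus $W\cap Z$ lies in a section of cost at most 24x. Each of its branches costs more than $\theta/4$, so

$$\#(W\cap Z)\le96x/\theta\le96\Lambda k.$$

The step is therefore counted by Lemma 4.1 for Z, $\mathcal W_Z$ and $D=96\Lambda$.

*Summation.* Let $R(c)$ be the number of marked blocks of $W(c)$. The path $W(c)$ belongs to at most $R(c)$ of the sets $\mathcal W_Z$. Sum (4-2-2) over Z and average over the blurred costs. The expected number of remaining steps of the given type is at most

$$O(\Lambda^3/\theta)\int_J\big(\Lambda\,E\,R(c)+2n^6\exp(-\Lambda)\big)\,dc.\tag{4-3-1}$$

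On $\mathcal G$, a detour that marks a block has true cost at most 2x. Also, nodes whose true positions differ by at most 2x have blurred positions that differ by at most 4x. Hence $R(c)\le5\,\mathrm{cov}_{2x}(X)$, where X is the set of Theorem 3.1 with parameters 2x and k. In all cases $R(c)\le n$. Since $x/k\le\Lambda\theta$,

$$E\,R(c)=O(\Lambda^7nx/k)+n^32^{-\Lambda}=O(\Lambda^8n\theta).$$

The factor θ cancels in (4-3-1), which becomes $O(\Lambda^{12}n|J|)$. Summing over the $O(\Lambda^2)$ types proves the theorem. ∎

## 4.4 A Comparison

Theorem 1.1 bears on both solution methods of [1]. In the two statements below, the network is simple and the costs are independent and uniform.

**Assertion 4.1** The stepping costs from node 1 to all nodes can be found with an expected $O(mn^2\log^{15}n)$ additions and comparisons.

*Proof.* Find the stepping costs in increasing order, as in [1]. Every initial section of a stepping-cost path is again a stepping-cost path.

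Keep a queue of candidate pairs (cost, length) for each arc, and keep the first entries of the queues in a heap. Start by accepting (0,0) at node 1. Whenever a pair is accepted at u, append its extension to the queue of every arc out of u. The queues then stay sorted by cost. Repeatedly remove the cheapest candidate, and accept it if it is shorter than all pairs already accepted at its node.

The heap has at most 2m entries. Each stepping cost at u requires $O(\log n)$ operations for each arc out of u. The claim follows from Theorem 1.1. ∎

The earlier count gives $O(m^2n\log n)$ for this procedure.

**Assertion 4.2** Fix a cost bound c and a unit α, and truncate each branch cost to a multiple of α. The optimal length at bound c is unchanged, except with probability $O(\alpha n^2\log^{14}n)$.

*Proof.* Truncation lowers the cost of a path by less than $n\alpha$. The optimum can therefore change only if a stepping cost lies in $(c,c+n\alpha]$. Apply Theorem 1.1 to this interval. ∎

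No attempt has been made to reduce the exponent 14, and it is not settled here whether any logarithmic factor is needed. Also left open are the extension of Theorem 1.1 to arbitrary bounded densities, which Theorem 2.1 treats only for the total count in acyclic networks, and the case of several cost weights.
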